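\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amssymb}
\usepackage{mathtools}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Extended Delivery Time Analysis for Multichannel Cognitive Transmission with Arbitrary Open-Loop Sensing Order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A cognitive radio that is interrupted by a primary user can resume its packet on another channel, but must first find an idle one. We study the resulting extended delivery time (EDT) over any number of independent two-state Markov channels with a common data rate and different traffic parameters. The channels are sensed one at a time, with false alarms, in an arbitrary order that does not depend on the observations. We derive the exact EDT distribution of a fixed-size packet as an explicit finite sum, which contains the single-channel formula of Usman, Yang and Alouini. The formula implies that reversing a cyclic order with a uniformly random starting position leaves the distribution unchanged. We then compare sensing orders. Let $q$ be the smallest false alarm probability. If the transmission time is a mixture of exponentials, no stationary open-loop order has a smaller mean EDT than independent random sensing with the same channel frequencies and a sensing period scaled by $(1+q)/2$. Finally, we obtain the stability threshold of a secondary queue with Poisson arrivals and fixed-size packets under cyclic and random orders. The same comparison holds for this threshold, and there the constant $(1+q)/2$ is best possible for every $q$.
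\end{abstract}

\section{Introduction}

\IEEEPARstart{L}{icensed} spectrum is in short supply, although much of it is idle at any given moment. With interweave cognitive radio, a secondary user (SU) transmits during the idle periods of a primary user (PU) and leaves the channel when the PU returns \cite{Haykin}. A secondary packet may therefore be sent in several pieces separated by waiting. The total duration is called the extended delivery time (EDT) \cite{Borgonovo}. When several primary channels exist, the SU can shorten the waiting by searching among them. A narrowband receiver examines one channel at a time, so its chance of finding a channel idle depends on how long it has spent on the other channels since the last visit. Successive waiting slots are then dependent, even when the channels are independent. In this paper, we determine the EDT distribution in this setting and use it to quantify the effect of the sensing order.

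\subsection{Previous Work}

The starting point of this paper is the work of Usman, Yang and Alouini \cite{Usman}. For one two-state Markov channel, perfect sensing and work-preserving transmission, they obtain the exact EDT distribution with continuous and with periodic sensing, and the mean delay of the secondary queue. They name multiple channels with imperfect sensing as the next problem. Single-channel extensions cover retransmission of interrupted packets and sensing errors \cite{UsmanNWP,UsmanFurther}, as well as adaptive modulation \cite{WangYang}. The error analysis in \cite{UsmanNWP} neglects the event that the PU returns before an idle channel is detected.

For several channels, \cite{WangWang} calculates the mean EDT under reactive handoff. The closest work is that of Khalid \cite{Khalid}, who derives the EDT distribution over multiple channels, for continuous and periodic sensing, from a birth-death model. A birth-death state counts channels without identifying them, and so does not describe non-identical channels sensed in a prescribed order. For identical slotted Markov channels sensed one at a time, \cite{Zhao} shows that myopic sensing is a round robin, with a closed-form throughput for two channels and bounds for more. Its optimality under positive correlation is proved in \cite{Ahmad}. Random sensing orders are studied in \cite{Shokri}.

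We use several known ideas. Job completion times in a Markov environment can be described by matrix transforms \cite{Kulkarni}, and our continuous sensing calculation is the classical sojourn time argument \cite{Takacs}. Hitting operators of a reversible process are orthogonal projections for its Dirichlet form \cite{Fukushima}. Our reversal result is a relative of the cycle identity for hitting times \cite{Coppersmith}. Finally, a factor of two is familiar from comparisons of random and deterministic Gibbs scans; see \cite{Greenwood,Kwon} and the references therein. Comparing chains through quadratic forms of their resolvents is also standard in that literature \cite{Andrieu}. Those results concern variances and spectral gaps, and the inequality needed here is proved directly.

\subsection{Contribution}

We extend the EDT distribution of \cite{Usman} to multiple non-identical channels with imperfect sensing. The main observation is that, in a suitable product basis, a visit to a channel acts as one update of a Gibbs sampler for an explicit distribution on \emph{sets of channels}. The contributions are as follows.
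\begin{enumerate}
\item The exact EDT distribution of a fixed-size packet for any number $N$ of independent Markov channels, any false alarm probabilities and any open-loop sensing order (Theorem \ref{th_law}). The general formula has exponentially many terms. For identical channels sensed uniformly at random, its transform reduces to a continued fraction with $N+1$ levels.
\item Invariance of the distribution under reversal of a cyclic order with a uniformly random starting position, for arbitrary traffic parameters (Corollary \ref{cor_rev}).
\item A bound on what can be gained by designing the order. For transmission times that are mixtures of exponentials, random sensing with its period scaled by $(1+q)/2$ is at least as good, in Laplace transform and in mean, as every stationary open-loop order with the same channel frequencies (Theorem \ref{th_cmp}).
\item The stability threshold of the secondary queue with fixed-size packets under cyclic and random orders, the corresponding comparison of thresholds, and the sharpness of $(1+q)/2$ (Theorem \ref{th_queue}).
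\end{enumerate}
We do not treat orders that adapt to the observations, and we do not extend the closed-form mean queuing delay of \cite{Usman} to $N>1$.

Section \ref{sec_model} describes the model. Section \ref{sec_edt} contains the EDT analysis, Section \ref{sec_queue} applies it to the queue, and Section \ref{sec_concl} concludes. Three longer arguments are given in the appendices.

\section{System Model and Problem Formulation}
\label{sec_model}

There are $N$ independent primary channels. The state $X_i(t)$ of channel $i$ is $0$ when it is busy and $1$ when it is idle. Busy and idle periods are independent and exponential, with means $\lambda_i$ and $\mu_i$. For $A\subseteq\{1,\dots,N\}$, we write
\begin{equation}
\pi_i=\frac{\mu_i}{\lambda_i+\mu_i},\qquad
\kappa_i=\frac1{\lambda_i}+\frac1{\mu_i},\qquad
\kappa(A)=\sum_{i\in A}\kappa_i,\qquad
w(A)=\prod_{i\in A}\frac{\mu_i}{\lambda_i}.
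\end{equation}
The vector $X(t)$ is a reversible Markov chain. We denote its generator by $Q$ and its stationary expectation by $E_\pi$.

A packet arrives at time $0$ and finds the channels stationary. It needs a transmission time $T_{tr}>0$. The SU uses one channel at a time, all channels have the same data rate, and an interrupted packet is resumed without loss. The EDT is $T_{ED}=T_{tr}+T_w$, where $T_w$ is the total waiting time. As in \cite{Usman}, a transmitting SU stops as soon as the PU of its channel returns.

With \emph{continuous sensing}, the SU observes all channels without error and switches instantly. It waits only when every channel is busy.

With \emph{periodic sensing}, the SU visits channels $c_1,c_2,\dots$, beginning at time $0$. If channel $i$ is idle when visited, a false alarm occurs with probability $q_i\in[0,1)$, independently of everything else. If the channel is idle and there is no false alarm, the SU transmits until the PU returns. Otherwise the visit has length zero.\footnote{Mistaking a busy channel for an idle one also gives a visit of length zero, because the SU monitors the PU while transmitting. Such errors need no separate parameter.} The next visit begins $T_s>0$ time units after the present one ends. For $N=1$ and $q_1=0$, this is the periodic sensing model of \cite{Usman}.

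The order $(c_k)$ is always \emph{open-loop}, meaning that it is independent of the channels, the false alarms and $T_{tr}$. It is \emph{stationary} if $(c_k)$ is a stationary sequence, and its channel frequencies are then $p_i=\Pr[c_1=i]$. Two stationary orders are of particular interest. A \emph{cyclic} order repeats a finite pattern from a uniformly random starting position; round robin has the pattern $(1,\dots,N)$. A \emph{random} order has independent, identically distributed entries.

Let $U_n$ be the total length of the first $n$ visits of an SU that never runs out of data. The packet is completed in visit $n+1$, after waiting $nT_s$, exactly when $U_n<T_{tr}\le U_{n+1}$. Therefore
\begin{equation}
\Pr[T_w\ge nT_s]=\Pr[U_n<T_{tr}],
\label{eq_inv}
\end{equation}
and our task is to calculate and invert $\phi_n(s)=E[e^{-sU_n}]$, $s>0$.

\section{Extended Delivery Time Analysis}
\label{sec_edt}

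We first take $T_{tr}$ to be constant, and consider random transmission times in Section \ref{sec_random}. Both sensing strategies will be described by the probability distribution
\begin{equation}
\nu_s(A)=\frac{1}{Z(s)}\,\frac{w(A)}{s+\kappa(A)},\qquad
Z(s)=\sum_{A}\frac{w(A)}{s+\kappa(A)}
\label{eq_nu}
\end{equation}
on sets of channels. We also put $W=\sum_Aw(A)=\prod_i(1-\pi_i)^{-1}$.

\subsection{Continuous Sensing}

This case follows from the classical method of \cite{Takacs}, and we include it as the limit of periodic sensing. Let $U(t)$ be the time spent outside the all-busy state before the time spent in that state exceeds $t$. Then $\Pr[T_w>t]=\Pr[U(t)<T_{tr}]$. The variable $U(t)$ is the sum of the first entrance time $\tau$ and a Poisson number of independent excursions. This number has mean $\Lambda t$, where $\Lambda=\sum_i1/\lambda_i$. Let $\tau'$ denote the length of an excursion.

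Starting from the all-busy state, the probability of being in that state at time $t$ is
\[
\prod_i\left(1-\pi_i+\pi_ie^{-\kappa_it}\right)=\frac1W\sum_Aw(A)e^{-\kappa(A)t},
\]
whose Laplace transform is $Z(s)/W$. Starting from stationarity, the probability is $1/W$. Conditioning on the first entrance and on the first return gives, respectively,
\[
\frac1{sW}=E[e^{-s\tau}]\frac{Z(s)}W,\qquad
\frac{Z(s)}W=\frac1{s+\Lambda(1-E[e^{-s\tau'}])}.
\]
It follows that
\begin{equation}
E[e^{-sU(t)}]=\frac{1}{sZ(s)}\exp\left[-t\left(\frac W{Z(s)}-s\right)\right].
\label{eq_cont_lt}
\end{equation}

If $\kappa(A)$ takes $M+1$ distinct values, then $Z$ has exactly $M$ zeros $-\xi_1,\dots,-\xi_M$. They are simple, and one lies between each pair of adjacent poles. With $\alpha_l=1/(\xi_l^2|Z'(-\xi_l)|)$ and $r_l=W\alpha_l\xi_l$, partial fractions give
\[
\frac1{sZ(s)}=\frac1W+\sum_{l=1}^M\frac{\alpha_l\xi_l}{s+\xi_l},\qquad
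\frac W{Z(s)}-s=\sum_{l=1}^M\frac{r_ls}{s+\xi_l}.
\]
Inverting Eq. (\ref{eq_cont_lt}) factor by factor, we obtain
\begin{equation}
\Pr[T_{ED}>T_{tr}+t]=\int_{[0,T_{tr})}(J_0*J_1*\dots*J_M)(x)\,dx,
\label{eq_cont}
\end{equation}
where $J_0(x)=\delta(x)/W+\sum_l\alpha_l\xi_le^{-\xi_lx}$ and, for $l\ge1$,
\[
J_l(x)=e^{-r_lt}\left[\delta(x)+\sqrt{\frac{r_l\xi_lt}{x}}\,e^{-\xi_lx}I_1\!\left(2\sqrt{r_l\xi_ltx}\right)\right].
\]
Here $\delta$ is the unit mass at zero and $I_1$ is the modified Bessel function of order one.

\subsection{Periodic Sensing}

Fix the sequence $(c_k)$. Let $\tau_i$ be the first time $t\ge0$ at which channel $i$ is busy. On functions of the channel vector $x$, define
\begin{equation}
(H_if)(x)=E_x\!\left[e^{-s\tau_i}f(X(\tau_i))\right],\qquad
K_i=q_iI+(1-q_i)H_i,\qquad P=e^{T_sQ}.
\end{equation}
The operator $K_i$ describes a visit to channel $i$, discounted by its length, and $P$ describes the gap between visits. The strong Markov property gives
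\begin{equation}
\phi_n(s)=E_\pi\left[K_{c_1}PK_{c_2}\cdots PK_{c_n}\one\right],
\label{eq_prod}
\end{equation}
where $\one$ is the constant function.

We evaluate this product in the basis $f_A(x)=\prod_{j\in A}(1-x_j/\pi_j)$. We have $f_\emptyset=\one$, $e^{tQ}f_A=e^{-\kappa(A)t}f_A$, and $E_\pi f_A=0$ for $A\ne\emptyset$. Put $B=A\setminus\{i\}$. Channel $i$ is busy at time $\tau_i$, so $f_A(X(\tau_i))=f_B(X(\tau_i))$. The channels in $B$ are independent of $\tau_i$, which is zero if $x_i=0$ and exponential with mean $\mu_i$ otherwise. Hence
\begin{equation}
H_if_A=f_B\left[1-x_i+\frac{x_i}{1+\mu_i(s+\kappa(B))}\right]
=(1-g_i(B))f_B+g_i(B)f_{B\cup\{i\}},
\end{equation}
where
\begin{equation}
g_i(B)=\frac{\pi_i\,(s+\kappa(B))}{s+\kappa(B)+1/\mu_i},\qquad
1-g_i(B)=\frac{(1-\pi_i)(s+\kappa(B)+\kappa_i)}{s+\kappa(B)+1/\mu_i}.
\label{eq_g}
\end{equation}
The second expression uses $(1-\pi_i)\kappa_i=1/\mu_i$. Thus $K_if_A=\sum_{A'}\Gamma_i(A,A')f_{A'}$, with the \emph{stochastic} matrix
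\begin{equation}
\Gamma_i(A,A')=q_i1_{\{A'=A\}}+(1-q_i)\left[(1-g_i(B))1_{\{A'=B\}}+g_i(B)1_{\{A'=B\cup\{i\}\}}\right].
\label{eq_Gamma}
\end{equation}
Comparing Eqs. (\ref{eq_nu}) and (\ref{eq_g}), we find that $g_i(B)/(1-g_i(B))=\nu_s(B\cup\{i\})/\nu_s(B)$. In other words, with probability $1-q_i$, the matrix $\Gamma_i$ redraws the membership of $i$ from its conditional distribution under $\nu_s$. It is a Gibbs update, and
\begin{equation}
\nu_s(A)\Gamma_i(A,A')=\nu_s(A')\Gamma_i(A',A).
\label{eq_db}
\end{equation}

Let $\mathcal A_n$ be the set of sequences $(A_0,\dots,A_n)$ such that $A_0=A_n=\emptyset$ and $A_{k-1}\setminus\{c_k\}=A_k\setminus\{c_k\}$ for all $k$. We apply the operators in Eq. (\ref{eq_prod}) from right to left, starting with $f_\emptyset$. The final expectation keeps only the coefficient of $f_\emptyset$, so
\begin{equation}
\phi_n(s)=\sum_{\mathcal A_n}\prod_{k=1}^ne^{-T_s\kappa(A_k)}\Gamma_{c_k}(A_k,A_{k-1})
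=\left[D\Gamma_{c_n}\cdots D\Gamma_{c_1}\right](\emptyset,\emptyset),
\label{eq_dual}
\end{equation}
where $D$ is diagonal with entries $e^{-T_s\kappa(A)}$.

It remains to invert the transform. For a sequence in $\mathcal A_n$ and $i=c_k$, put $\omega_k=1/\mu_i+\kappa(A_k\setminus\{i\})$ and
\begin{equation}
\begin{aligned}
a_k&=q_i1_{\{A_{k-1}=A_k\}}+(1-q_i)\pi_i, &
\eta_k&=\omega_k-\frac{1-q_i}{(\lambda_i+\mu_i)a_k}, && \text{if } i\in A_{k-1},\\
a_k&=q_i1_{\{A_{k-1}=A_k\}}+(1-q_i)(1-\pi_i), &
\eta_k&=\omega_k+\frac{1-q_i}{(\lambda_i+\mu_i)a_k}, && \text{if } i\notin A_{k-1}.
\end{aligned}
\label{eq_par}
\end{equation}
Since $g_i(A_k\setminus\{i\})=\pi_i-1/[(\lambda_i+\mu_i)(s+\omega_k)]$, Eq. (\ref{eq_Gamma}) becomes
\[
\Gamma_{c_k}(A_k,A_{k-1})=a_k\,\frac{1+\eta_k/s}{1+\omega_k/s}.
\]
Recall the confluent Lauricella function
\[
\Phi_2^{(m)}(b_1,\dots,b_m;1;y_1,\dots,y_m)=\sum_{j_1,\dots,j_m\ge0}\frac{1}{(j_1+\dots+j_m)!}\prod_{l=1}^m\frac{(b_l)_{j_l}\,y_l^{j_l}}{j_l!},
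\]
where $(b)_j$ is the rising factorial. For $y_l=-v_lT$ and large $s$, termwise integration shows that its Laplace transform in $T$ is $s^{-1}\prod_l(1+v_l/s)^{-b_l}$. The transform of the left-continuous function $T\mapsto\Pr[U_n<T]$ is $\phi_n(s)/s$. By Eq. (\ref{eq_inv}) and uniqueness of Laplace transforms, we have proved our main result.

\begin{theorem}
\label{th_law}
In the periodic sensing model of Section \ref{sec_model}, for every fixed sequence $(c_k)$, constant $T_{tr}>0$ and $n\ge1$,
\begin{align}
\Pr[T_{ED}\ge T_{tr}+nT_s]={}&\sum_{\mathcal A_n}\left(\prod_{k=1}^na_ke^{-T_s\kappa(A_k)}\right)\nonumber\\
&\times\Phi_2^{(2n)}\big(\underbrace{1,\dots,1}_{n},\underbrace{-1,\dots,-1}_{n};1;-\omega_1T_{tr},\dots,-\omega_nT_{tr},-\eta_1T_{tr},\dots,-\eta_nT_{tr}\big).
\label{eq_main}
\end{align}
The probability mass function is the difference of consecutive values. For any other open-loop order, Eq. (\ref{eq_main}) is averaged over $(c_1,\dots,c_n)$.
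\end{theorem}

The sum has at most $2^n$ terms. Each has a rational transform, and is therefore a finite combination of polynomials times exponentials in $T_{tr}$. Alternatively, Eq. (\ref{eq_dual}) gives $\phi_n(s)$ in $O(n2^N)$ operations on nonnegative numbers.

\subsubsection{One channel}
Let $N=1$ and $q_1=0$, and drop the channel index. Put $\rho=e^{-\kappa T_s}$, $\beta=1-\pi+\pi\rho$ and $r=1/(1+\mu s)$. Both rows of $\Gamma$ equal $(1-g,g)$, with $g=\pi(1-r)$. Hence $\phi_n=(1-g)(1-g+\rho g)^{n-1}$ and, for $n\ge1$,
\[
\frac{\phi_n-\phi_{n+1}}s=(1-\beta)\,\mu r\,(1-\pi+\pi r)\,[\beta+(1-\beta)r]^{n-1}.
\]
The inverse transform of $\mu r^{j+1}$ is $e^{-T_{tr}/\mu}(T_{tr}/\mu)^j/j!$. With $y=(1-\beta)T_{tr}/(\beta\mu)$, the binomial theorem gives
\[
\Pr[T_w=nT_s]=(1-\beta)\beta^{n-1}e^{-T_{tr}/\mu}\left[(1-\pi)\,{}_1F_1(1-n;1;-y)+\frac{\pi T_{tr}}\mu\,{}_1F_1(1-n;2;-y)\right].
\]
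Together with $\Pr[T_w=0]=\pi e^{-T_{tr}/\mu}$, this is the distribution found in \cite{Usman}.

\subsubsection{Identical channels}
Suppose that all channels have parameters $(\lambda,\mu,q)$ and the order is random with $p_i=1/N$. Averaging Eq. (\ref{eq_dual}) replaces each $\Gamma_{c_k}$ by $N^{-1}\sum_i\Gamma_i$. Under this matrix, the size $m=|A|$ increases and decreases by one with probabilities
\[
b_m=(1-q)\frac{N-m}N\,g_m,\qquad d_m=(1-q)\frac mN\,(1-g_{m-1}),\qquad
g_m=\frac{\pi(s+m\kappa)}{s+m\kappa+1/\mu},
\]
where $d_0=0$. For $0<z<1$, the series $\sum_nz^n\phi_n(s)$ is thus the corner entry of the inverse of a tridiagonal matrix. Eliminating the indices $N,N-1,\dots,1$ in turn gives
\begin{equation}
\sum_{n\ge0}z^n\phi_n(s)=\frac1{F_0},\qquad
F_m=1-z\rho^m(1-b_m-d_m)-\frac{z^2\rho^{2m+1}b_md_{m+1}}{F_{m+1}},
\label{eq_cf}
\end{equation}
where $\rho=e^{-\kappa T_s}$ and the last term is absent for $m=N$.

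\subsubsection{Reversal of the order}
Every sequence in $\mathcal A_n$ begins and ends at $\emptyset$. When Eq. (\ref{eq_db}) is multiplied along the sequence, the factors $\nu_s$ cancel, leaving
\[
\prod_{k=1}^n\Gamma_{c_k}(A_k,A_{k-1})=\prod_{k=1}^n\Gamma_{c_k}(A_{k-1},A_k).
\]
The weight $\exp(-T_s\sum_k\kappa(A_k))$ is also unchanged when the sequence is read backwards. By Eq. (\ref{eq_dual}), $U_n$ has the same distribution for $(c_1,\dots,c_n)$ and $(c_n,\dots,c_1)$. The blocks of length $n$ in a reversed cyclic pattern are the reversals of the blocks in the original pattern. Averaging over the starting position proves the following.

\begin{corollary}
\label{cor_rev}
A cyclic pattern and its reverse, each started at a uniformly random position, give the same EDT distribution for all $\lambda_i$, $\mu_i$, $q_i$, $T_s$ and $T_{tr}$.
\end{corollary}

Appendix \ref{app_limit} shows that, for every cyclic or random order with all $p_i>0$, the periodic sensing distribution converges to Eq. (\ref{eq_cont}) as $T_s\to0$. The limit depends on neither the order nor the false alarm probabilities.

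\subsection{Consideration of Random Transmission Time}
\label{sec_random}

If $T_{tr}$ is random and independent of the channels and the sensing, the EDT distribution follows by conditioning on $T_{tr}$ in Theorem \ref{th_law}. The exponential case also allows us to compare different orders. If $T_{tr}$ has rate $s$, then Eq. (\ref{eq_inv}) gives $\Pr[T_w\ge nT_s]=\phi_n(s)$, where $\phi_n$ is now averaged over the order. For $\theta>0$,
\begin{equation}
L(s,\theta)\triangleq E[e^{-\theta T_w}]=\sum_{n\ge0}z^n\,(\phi_n(s)-\phi_{n+1}(s)),\qquad z=e^{-\theta T_s}.
\label{eq_L}
\end{equation}
Let $q=\min_iq_i$ and $\gamma=(1+q)/2$. Appendix \ref{app_cmp} proves two properties of $L$. First, for random orders, $L$ is concave in $p=(p_1,\dots,p_N)$. Second,
\begin{equation}
L(s,\theta)\le L'(s,\theta)\qquad\text{for all } s,\theta>0,
\label{eq_cmp}
\end{equation}
where $L$ belongs to any stationary order with frequencies $p$ and period $T_s$, and $L'$ belongs to the random order with frequencies $p$ and period $\gamma T_s$.

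If $T_{tr}$ is exponential with rate $\sigma$, conditioning on its value gives
\[
E[e^{-\theta T_{ED}}]=\frac{\sigma}{\sigma+\theta}\,L(\sigma+\theta,\theta).
\]
Both properties are preserved by averaging over $\sigma$. Moreover, $(1-E[e^{-\theta T_{ED}}])/\theta$ increases to $E[T_{ED}]$ as $\theta\downarrow0$. We arrive at the following result.

\begin{theorem}
\label{th_cmp}
Let the distribution of $T_{tr}$ be a mixture of exponential distributions, and let $q=\min_iq_i$. Let $T_{ED}$ be the EDT under any stationary open-loop order with frequencies $p$ and period $T_s$. Let $T'_{ED}$ be the EDT under the random order with frequencies $p$ and period $(1+q)T_s/2$. Then
\begin{equation}
E[e^{-\theta T'_{ED}}]\ge E[e^{-\theta T_{ED}}]\quad\text{for all }\theta>0,
\label{eq_lt_order}
\end{equation}
and $E[T'_{ED}]\le E[T_{ED}]$. Among random orders with a given period, the mean EDT is convex in $p$.
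\end{theorem}

With perfect sensing, no stationary open-loop order can therefore gain more over random sensing than a doubling of the sensing rate would. False alarms reduce the possible gain.

\section{Application to Secondary Queuing Analysis}
\label{sec_queue}

We return to a constant $T_{tr}$, and assume that the order is cyclic or random. Packets arrive at a first-in-first-out queue as a Poisson process with mean interarrival time $\psi$. When a packet is completed, the next one continues on the same channel. If the queue is empty, the SU releases the channel, and the next arrival starts the next visit of the order.

\subsection{Average Packet Service Time}

Consider an SU that always has data. At the beginning of each visit, record the channel vector and the position in the pattern, or the value of $c_k$ for a random order. This is a finite Markov chain, and it is irreducible because $P$ has positive entries. The visit lengths are its additive increments and have exponential tails. By the law of large numbers for Markov renewal processes, $U_n/n$ converges almost surely and in mean, from every initial state, to a constant $u>0$.

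Let $T_w(x)$ be the waiting time incurred during $x$ units of transmission. Inverting the limit gives
\begin{equation}
T_w(x)/x\to T_s/u\qquad\text{almost surely as } x\to\infty.
\label{eq_lln}
\end{equation}
Given the earlier visits, each visit after the first lasts at least one time unit with probability bounded away from zero. Thus $T_w(x)/T_s$ is stochastically bounded by a sum of $\lceil x\rceil$ independent geometric variables, and Eq. (\ref{eq_lln}) also holds in mean. The long-run average service time of backlogged packets is therefore
\begin{equation}
\overline{ST}=T_{tr}\left(1+\frac{T_s}u\right).
\label{eq_ST}
\end{equation}

We now calculate $u$. Expanding the first factor of the matrix product in Eq. (\ref{eq_dual}), with $i=c_n$, gives
\[
\phi_{n-1}-\phi_n=(1-q_i)\,g_i(\emptyset)\left(\phi_{n-1}-\left[D\Gamma_{c_{n-1}}\cdots D\Gamma_{c_1}\right](\{i\},\emptyset)\right).
\]
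Divide by $s$ and let $s\to0$. The left side tends to $E[U_n-U_{n-1}]$, while $g_i(\emptyset)/s\to\pi_i\mu_i$ and $\phi_{n-1}\to1$. To average over the order, extend $(c_k)$ to a two-sided stationary sequence. Put $B_0=\{c_0\}$, and draw $B_j$ from $\Gamma_{c_{-j}}(B_{j-1},\cdot)$ with $s=0$. After a shift of indices, the matrix entry is the conditional expectation, given the order, of
\[
\exp\Big(-T_s\sum_{j=0}^{n-2}\kappa(B_j)\Big)1_{\{B_{n-1}=\emptyset\}}.
\]
At $s=0$ the empty set is absorbing, and $\sum_j\kappa(B_j)$ is infinite if it is never reached. Letting $n\to\infty$, we obtain
\begin{equation}
u=E\Big[(1-q_{c_0})\,\pi_{c_0}\mu_{c_0}\Big(1-e^{-T_s\sum_{j\ge0}\kappa(B_j)}\Big)\Big].
\label{eq_u}
\end{equation}

For identical channels and a uniform random order, let $h_m$ be the expectation of the exponential in Eq. (\ref{eq_u}) when $|B_0|=m$. Then $h_0=1$ and
\[
h_m=\rho^m\left[d_mh_{m-1}+(1-b_m-d_m)h_m+b_mh_{m+1}\right].
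\]
Backward induction gives $h_m/h_{m-1}=\rho^md_m/F_m$, with $F_m$ from Eq. (\ref{eq_cf}) evaluated at $z=1$ and $s=0$. Since $d_1=(1-q)/N$ there,
\begin{equation}
u=(1-q)\pi\mu\left(1-\frac{(1-q)\rho}{NF_1}\right).
\label{eq_u_id}
\end{equation}
For $N=1$ and $q=0$, this equals $\mu(1-\beta)$, and Eq. (\ref{eq_ST}) becomes the mean service time of the Type 1 packets of \cite{Usman}.

\subsection{Queuing Analysis}

At departure instants, the queue length, the position in the order and the channel vector form an irreducible Markov chain. The last two components take finitely many values. If at least $k$ packets are present, the next $k$ are served without idling, so the expected change of the queue length over $k$ departures is
\[
\frac{kT_{tr}+E[T_w(kT_{tr})]}{\psi}-k=k\left(\frac{\overline{ST}}\psi-1\right)+o(k),
\]
uniformly in the other components. If $\psi>\overline{ST}$, this is negative for some fixed $k$. The expected change is finite in the finitely many remaining states, so Foster's criterion gives positive recurrence. If $\psi<\overline{ST}$, Eq. (\ref{eq_lln}) shows that the number of arrivals during $k$ consecutive services, minus $k$, tends to infinity almost surely. A sufficiently long queue then has a positive probability of never emptying, and the chain is transient.

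To compare orders, write an exponential transmission time of rate $s$ as $\zeta/s$, where $\zeta$ has rate one. By Eq. (\ref{eq_lln}) and bounded convergence, for every $v>0$,
\begin{equation}
\lim_{s\to0}L(s,vs)=E\left[e^{-v\zeta T_s/u}\right]=\frac{u}{u+vT_s}.
\label{eq_Llim}
\end{equation}
Thus Eq. (\ref{eq_cmp}) implies $\gamma T_s/u'\le T_s/u$, where $u'$ belongs to the random order with period $\gamma T_s$. For random orders, the limit in Eq. (\ref{eq_Llim}) is concave in $p$. Multiplying it by $vT_s$ and letting $v\to\infty$ shows that $u$ is concave in $p$. This proves the first three parts of the next theorem. The fourth is proved in Appendix \ref{app_sharp}.

\begin{theorem}
\label{th_queue}
Consider fixed-size packets, Poisson arrivals, and a cyclic or random order with frequencies $p$ and period $T_s$. Let $\overline{ST}$ be given by Eqs. (\ref{eq_ST}) and (\ref{eq_u}), and let $q=\min_iq_i$.
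\begin{enumerate}
\item The queue is positive recurrent if $\psi>\overline{ST}$ and transient if $\psi<\overline{ST}$.
\item The random order with frequencies $p$ and period $(1+q)T_s/2$ has average service time at most $\overline{ST}$.
\item Among random orders with a given period, $u$ is concave in $p$. In particular, uniform frequencies minimize $\overline{ST}$ for identical channels.
\item For every $q\in[0,1)$ and $\gamma'>(1+q)/2$, there are identical channels with false alarm probability $q$, and a period $T_s$, for which round robin has a strictly smaller average service time than every random order with period $\gamma'T_s$. The constant $(1+q)/2$ cannot be increased in Eq. (\ref{eq_lt_order}) either.
\end{enumerate}
\end{theorem}

As an illustration, take $\lambda=3$, $\mu=2$, $T_{tr}=10$, $T_s=0.5$ and $q=0$, as in \cite{Usman}. Eq. (\ref{eq_u_id}) gives $\overline{ST}\approx28.34$ for one channel and $21.49$ for two channels sensed uniformly at random. For round robin on two channels, the number of successive insertions into $B_j$ is geometric, and each contributes a factor $\rho^2$. The exponential in Eq. (\ref{eq_u}) then has mean $\rho^2(1-g_1)/(1-\rho^2g_1)$ with $g_1=1/4$, so $\overline{ST}\approx19.85$. Uniform random sensing with period $0.25$ gives $18.65$. By parts 2 and 3, no cyclic pattern on these two channels, of any length, goes below that value with period $0.5$.

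\section{Conclusion}
\label{sec_concl}

We derived the exact EDT distribution for work-preserving transmission over independent, non-identical Markov channels that are sensed with false alarms in any open-loop order. The underlying Gibbs structure makes the distribution invariant under reversal of a cyclic order. We also obtained the stability threshold of the secondary queue for cyclic and random orders, and showed that scaling the period by $(1+q)/2$ lets random sensing match the threshold of every cyclic order with the same frequencies. This constant is sharp. Adaptive orders, the comparison of orders for a single fixed-size packet, and the mean queuing delay with several channels are left for further study.

\appendices

\section{}
\label{app_limit}

This appendix proves the convergence of periodic sensing to continuous sensing. Fix $s,t>0$, and put $n=\lfloor t/T_s\rfloor+1$ and
\[
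\bar\kappa=\sum_A\nu_s(A)\kappa(A)=\frac W{Z(s)}-s.
\]
For a pattern of length $\ell$ and a given starting position, let $G=D\Gamma_{c_\ell}\cdots D\Gamma_{c_1}$. For a random order, let $\ell=1$ and $G=D\sum_ip_i\Gamma_i$.

At $T_s=0$, the matrix $G$ is stochastic and primitive, since every channel is updated with positive probability and $0<g_i(B)<1$. Each $\Gamma_i$ has left eigenvector $\nu_s$ and right eigenvector $\one$ for the eigenvalue one. First-order perturbation therefore shows that the simple dominant eigenvalue of $G$ is $1-\ell\bar\kappa T_s+O(T_s^2)$. The other eigenvalues stay in a disc of radius less than one. Hence $G^{\lfloor n/\ell\rfloor}\to e^{-\bar\kappa t}\one\nu_s$ as $T_s\to0$.

Fewer than $\ell$ factors of Eq. (\ref{eq_dual}) remain on the left, and they tend to stochastic matrices. Consequently $\phi_n(s)\to\nu_s(\emptyset)e^{-\bar\kappa t}$, which is Eq. (\ref{eq_cont_lt}). Thus $U_n$ converges in distribution to $U(t)$. Since $U(t)$ has no atom at $T_{tr}>0$, the probability $\Pr[T_w>t]=\Pr[U_n<T_{tr}]$ converges to Eq. (\ref{eq_cont}).

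\section{}
\label{app_cmp}

This appendix proves the concavity of $L$ and Eq. (\ref{eq_cmp}). Fix $s,\theta>0$ and put $z=e^{-\theta T_s}$.

\emph{Step 1: projections.} By reversibility,
\[
\ip fg=\frac1sE_\pi\left[f\,(sI-Q)g\right]
\]
is an inner product on real functions of the channel vector, and $\ip\one f=E_\pi f$. The operator $P$ is self-adjoint for this inner product, with eigenvalues in $(0,1]$. The function $g-H_ig$ vanishes where $x_i=0$, and $(sI-Q)H_if$ vanishes where $x_i=1$. Hence $\ip{g-H_ig}{H_if}=0$ for all $f,g$, so $H_i$ is an orthogonal projection. The same is true of $\Pi_i=I-H_i$, and $K_i=I-(1-q_i)\Pi_i$ is a contraction.

\emph{Step 2: an equation for $L$.} Let the order be stationary. Consider square-integrable functions $Y(c_1,c_2,\dots)$ with values in the above space, with inner product $E\ip\cdot\cdot$. Write $\bar Y=E[Y]$ and $\tilde Y=Y-\bar Y$. The shift $(SY)(c_1,c_2,\dots)=Y(c_2,c_3,\dots)$ is an isometry that preserves means, fixes nonrandom elements and commutes with $P$. Define
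\[
V=\one+\sum_{n\ge2}z^{n-1}PK_{c_2}PK_{c_3}\cdots PK_{c_n}\one,\qquad
Y=V-K_{c_1}V=(1-q_{c_1})\Pi_{c_1}V.
\]
By Eq. (\ref{eq_prod}) and stationarity, $E\ip\one V=\sum_{n\ge0}z^n\phi_n$ and $E\ip\one{K_{c_1}V}=\sum_{n\ge0}z^n\phi_{n+1}$. From Eq. (\ref{eq_L}) and the definition of $V$,
\begin{equation}
L=\ip\one{\bar Y},\qquad V=\one+zPS(V-Y).
\label{eq_V}
\end{equation}

\emph{Step 3: random orders.} For a random order, $V$ is independent of $c_1$. Thus $\bar Y=\Pi\bar V$, where $\Pi=\sum_ip_i(1-q_i)\Pi_i$. Let $C=(zP)^{-1}-I$, which is positive definite and satisfies $C\one=(1-z)\one/z$. Taking means in Eq. (\ref{eq_V}) gives $C\bar V+\Pi\bar V=\one/z$. Therefore $f^*=(1-z)\bar V$ satisfies
\[
\Pi f^*+C(f^*-\one)=0.
\]
This is the condition for $f^*$ to minimize the convex function $\ip f{\Pi f}+\ip{f-\one}{C(f-\one)}$. The minimum is $\ip\one{\Pi f^*}=(1-z)L$, so
\begin{equation}
L=\frac1{1-z}\min_f\Big\{\sum_ip_i(1-q_i)\|\Pi_if\|^2+\ip{f-\one}{C(f-\one)}\Big\}.
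\label{eq_var}
\end{equation}
As a minimum of affine functions, $L$ is concave in $p$.

\emph{Step 4: stationary orders.} Return to a general stationary order, and let $R=(I-zPS)^{-1}$. By Eq. (\ref{eq_V}), $(I-zPS)(V-Y)=\one-Y$, so
\[
V-Y+RY=\frac{\one}{1-z}.
\]
Take the inner product with $Y$ and use $\ip YV=\|Y\|^2/(1-q_{c_1})$. This gives
\begin{equation}
\frac L{1-z}=\Delta+E\ip Y{RY},\qquad
\Delta\triangleq E\left[\frac{q_{c_1}}{1-q_{c_1}}\|Y\|^2\right]\ge\frac q{1-q}E\|\tilde Y\|^2.
\label{eq_energy}
\end{equation}
For any contraction $G$ on a real Hilbert space and $y=(I-zG)x$, we have
\[
(1+z)\ip yx-\|y\|^2=z\left(\|x\|^2+(1-z)\ip{Gx}x-z\|Gx\|^2\right)\ge0.
\]
With $G=PS$ and $y=\tilde Y$, this shows that $E\ip{\tilde Y}{R\tilde Y}\ge E\|\tilde Y\|^2/(1+z)$. The operator $R$ preserves zero means and acts as $(I-zP)^{-1}$ on nonrandom elements, so there are no cross terms between $\bar Y$ and $\tilde Y$. Therefore
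\begin{equation}
L\ge\mathcal B\triangleq(1-z)\left[\Delta+\ip{\bar Y}{(I-zP)^{-1}\bar Y}+\frac{E\|\tilde Y\|^2}{1+z}\right].
\end{equation}

\emph{Step 5: change of period.} Put $z'=z^\gamma$ and $P'=e^{\gamma T_sQ}$. For the same $Y$, define
\[
\mathcal B'=(1-z')\left[\Delta+\ip{\bar Y}{(I-z'P')^{-1}\bar Y}+E\|\tilde Y\|^2\right].
\]
We claim that $\mathcal B\ge\mathcal B'$. Since $t^\gamma$ is concave, $(1-t^\gamma)/(1-t)$ is nonincreasing on $(0,1)$. For each eigenvalue $\varrho$ of $P$, it follows that
\[
\frac{1-z}{1-z\varrho}\ge\frac{1-z^\gamma}{1-(z\varrho)^\gamma}.
\]
The middle term of $\mathcal B$ is therefore at least that of $\mathcal B'$. For the other terms, $z'\ge z$ and Eq. (\ref{eq_energy}) give
\begin{align*}
\mathcal B-\mathcal B'&\ge\left[\frac{q(z'-z)}{1-q}+\frac{1-z}{1+z}-(1-z')\right]E\|\tilde Y\|^2\\
&=\frac z{1-q}\left[z^{\gamma-1}-1-(1-q)\frac{1-z}{1+z}\right]E\|\tilde Y\|^2.
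\end{align*}
With $z=e^{-2x}$ and $\gamma=(1+q)/2$, the last bracket is $e^{(1-q)x}-1-(1-q)\tanh x$. It is nonnegative because $\tanh x\le x$, which proves the claim.

\emph{Step 6: completing the squares.} Let $C'=(z'P')^{-1}-I$, so that $C'^{-1}=(I-z'P')^{-1}-I$. Since $E\|\tilde Y\|^2=E\|Y\|^2-\|\bar Y\|^2$,
\[
\mathcal B'=(1-z')\left(E\left[\frac{\|Y\|^2}{1-q_{c_1}}\right]+\ip{\bar Y}{C'^{-1}\bar Y}\right).
\]
We have shown that $L\ge\mathcal B'$, and hence $L\le2L-\mathcal B'=2\ip\one{\bar Y}-\mathcal B'$. Because $Y=\Pi_{c_1}Y$, every nonrandom $f$ satisfies $\ip\one{\bar Y}=E\ip{\Pi_{c_1}f}Y+\ip{\one-f}{\bar Y}$. Thus
\begin{align*}
L&\le E\left[2\ip{\Pi_{c_1}f}Y-\frac{1-z'}{1-q_{c_1}}\|Y\|^2\right]
+2\ip{\one-f}{\bar Y}-(1-z')\ip{\bar Y}{C'^{-1}\bar Y}\\
&\le\frac1{1-z'}\Big\{\sum_ip_i(1-q_i)\|\Pi_if\|^2+\ip{f-\one}{C'(f-\one)}\Big\}.
\end{align*}
By Eq. (\ref{eq_var}) with period $\gamma T_s$, the minimum of the last expression over $f$ is $L'$. This proves Eq. (\ref{eq_cmp}).

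\section{}
\label{app_sharp}

This appendix proves part 4 of Theorem \ref{th_queue}. Fix $q\in[0,1)$ and $\gamma'>\gamma=(1+q)/2$. Take $N$ identical channels with $\mu=1$, and let $T_s=y/N$ for some $y>0$. By part 3, it suffices to compare round robin with period $T=T_s$ to the uniform random order with period $T=\gamma'T_s$.

Let $\lambda\to\infty$ with $N$ and $y$ fixed. Then $\pi\to0$, $\kappa\to1$ and all $g_i(B)\to0$. In the limit, the chain $(B_j)$ of Eq. (\ref{eq_u}) gains no elements, and each update of $c_0$ removes that element with probability $1-q$. The limit may be taken inside the expectation, because paths that are not absorbed within $j$ steps contribute at most $e^{-jT}$.

Under either order, the numbers of steps between successive updates of $c_0$ are independent copies of a variable $J$. With $\chi=E[e^{-TJ}]$, we get
\[
E\Big[e^{-T\sum_j\kappa(B_j)}\Big]\to\sum_{k\ge1}(1-q)q^{k-1}\chi^k=\frac{(1-q)\chi}{1-q\chi}.
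\]
Eq. (\ref{eq_u}) now gives
\begin{equation}
(1-q)\pi N\,\frac Tu\;\to\;NT\,\frac{1-q\chi}{1-\chi}.
\label{eq_rare}
\end{equation}

For round robin, $J=N$ and $\chi=e^{-y}$. The right side of Eq. (\ref{eq_rare}) does not depend on $N$, and equals
\[
y\,\frac{1-qe^{-y}}{1-e^{-y}}=1-q+\gamma y+O(y^2).
\]
For the random order, $J$ is geometric with mean $N$, so $1/\chi=1+N(e^{\gamma'y/N}-1)$. As $N\to\infty$, this tends to $1+\gamma'y$, and the right side of Eq. (\ref{eq_rare}) tends to $1-q+\gamma'y$.

Since $\gamma'>\gamma$, we can choose $y$ small, then $N$ large, and then $\lambda$ large, so that $T/u$ is strictly smaller for round robin. By Eq. (\ref{eq_ST}), so is the average service time. By Eq. (\ref{eq_Llim}) with $v=1/2$, round robin also has the strictly larger value of $L(s,s/2)$ for small $s$. Hence Eq. (\ref{eq_lt_order}) fails for the period $\gamma'T_s$ when $\theta=s/2$ and $T_{tr}$ is exponential with rate $s/2$.

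\end{document}
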